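# Asymptotic and Finite-Order KKT Conditions for Bilevel Programming Problems Without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye (2006) derived a Karush-Kuhn-Tucker (KKT) condition for optimistic bilevel programs under an Abadie-type constraint qualification and a boundedness assumption. Her condition involves a closure operation. We show that, for continuously differentiable data and with no further assumption, every local solution satisfies an asymptotic form of this condition. Suppose in addition that the constraints and the lower-level objective are real analytic, and that lower-level solutions can be chosen locally bounded. Then the limit can be replaced by a finite system of some order $N$ at the solution itself, order zero being Ye's condition without the closure. For such problems with polynomial data of degree $D\ge2$, $n$ upper-level variables and $m$ lower-level variables, the worst-case order is at most $(16D)^{nm+n+2m}$. For $m\ge4$ it is at least $D^{n(m-3)}-1$.

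*Key words:* bilevel programming; necessary optimality conditions; constraint qualifications; sequential optimality conditions; Puiseux series

*MSC2020 subject classification:* Primary: 90C46, 90C26; secondary: 90C31, 14P10

## 1. Introduction.

The subject of this paper is the optimistic bilevel programming problem

$$(\mathrm{BLPP})\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x),\quad G_k(x,y)\le0\quad(k=1,\dots,q),$$

in which $S(x)$ is the set of global solutions of

$$(\mathrm P_x)\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g_i(x,y)\le0\quad(i=1,\dots,p).$$

All functions are continuously differentiable on $\mathbb R^n\times\mathbb R^m$. We write $z=(x,y)$, and denote the feasible sets of the two problems by $\mathcal F$ and $Y(x)$. The active index sets at $\bar z$ are $I(\bar z)$ and $K(\bar z)$. An equation may be entered as two inequalities. Put

$$\mathscr L(x,y,\alpha,\gamma)=\alpha f(x,y)+\sum_i\gamma_ig_i(x,y),\qquad w(z,y',\alpha,\gamma)=\alpha\nabla f(z)-\big(\nabla_x\mathscr L(x,y',\alpha,\gamma),0\big).$$

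Let $W(\bar z)$ consist of the vectors $w(\bar z,y',\alpha,\gamma)$, where $y'\in S(\bar x)$ and $(\alpha,\gamma)$ is a normalized Fritz John multiplier of $(\mathrm P_{\bar x})$ at $y'$. Ye [21, Theorem 3.1] proved that a local solution $\bar z$ satisfies

$$0\in\nabla F(\bar z)+\operatorname{cl\,cone}\Big[W(\bar z)\cup\{\nabla g_i(\bar z)\}_{i\in I(\bar z)}\cup\{\nabla G_k(\bar z)\}_{k\in K(\bar z)}\Big]\tag{1}$$

under two hypotheses. One is that $Y$ is uniformly bounded near $\bar x$. The other is the extended Abadie constraint qualification (CQ): the polar of the convex cone in (1) lies in the contingent cone $T(\bar z,\mathcal F)$. This CQ is restrictive. If no constraint is active at $\bar z$, for instance, then (1) forces $\nabla_yF(\bar z)=0$.

Much of the later work weakens the calmness hypothesis in the value function approach of Ye and Zhu [22], which was also developed by Dempe et al. [7]. Ye and Zhu [23] added the lower-level KKT system to the value function constraint, and Ke et al. [10] showed that partial calmness of a combined program of this kind is generic for $n=1$. Bai and Ye [2] used directional calmness, Bai et al. [3] a directional first-order approach, and Luo [13] tangential subdifferentials. The KKT conditions in these papers require a qualification condition or generic data. The Fritz John condition of Jongen et al. [9] for generalized semi-infinite programs needs no CQ, but for BLPP it holds at every feasible point, as the choice $y'=\bar y$ shows.

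In nonlinear programming one can avoid CQs by using sequential conditions, such as the complementary approximate KKT condition of Andreani et al. [1]. Mehlitz [14] applied sequential conditions to bilevel programs with a locally Lipschitz value function. Bai, Zeng, and Zhang [4] analyzed them for convex lower levels satisfying the Mangasarian-Fromovitz CQ. The non-Lipschitz theory of Kruger and Mehlitz [11] requires closed constraint systems. For a general BLPP, however, the value function is discontinuous and the graph of $S$ is not locally closed.

Our aim is a multiplier rule that covers this general case. Inclusion (1) is false without a CQ, so we keep its terms and allow the points at which they are evaluated to move.

- Theorem 3.1 shows that the resulting asymptotic condition holds at every local solution, with neither of Ye's hypotheses.
- Theorem 3.2 removes the limit, and with it the closure, when $f,g,G$ are analytic and a boundedness condition weaker than Ye's holds. What remains is a finite system of some order $N$.
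- Theorem 4.1 bounds the worst-case order from above and below when, in addition, $f,g,G$ are polynomials.

Propositions 3.1 and 4.1 show that, unlike the Fritz John condition, these conditions are informative.

## 2. A new single-level problem.

Ye replaces lower-level optimality by the inequality $\psi(z)\le0$. Here $\psi(z)$ is the maximum of $\min\{f(z)-f(x,y'),-\max_ig_i(x,y')\}$ over $y'$ in a large compact set. This is a relaxation, and it can destroy local optimality.

**Example 2.1.** Let $n=2$, $m=1$, $F=-x_1$ and $f=-x_1y$. The upper-level constraint is $x_2=0$, and the lower-level constraints are $0\le y\le1$ and $x_2^2y\le0$. Since $S(x_1,0)=\{1\}$ for $x_1>0$, the origin is a local solution.

But $S(x)=\{0\}$ for $x_2\ne0$, so the better points $(x_1,0,0)$ with $x_1>0$ lie in the closure of the graph of $S$. Every closed relaxation of this graph therefore loses the local solution. In this example $\psi\le0$ everywhere.

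We shall instead use a closed *subset* of the graph that contains the given point $\bar z\in\mathcal F$. There are two versions of the construction. The general version needs no assumption. The bounded version uses the following one, which holds whenever $Y$ is uniformly bounded near $\bar x$.

**(B)** There is $R>0$ such that $S(x)$ contains a point of norm at most $R$ for all $x$ near $\bar x$ with $Y(x)\neq\varnothing$.

For $l=1,2,\dots$, set $R_l=l$ in the general version and $R_l=2(2+R^2)$ in the bounded version. With $a_+=\max\{a,0\}$ taken componentwise, define

$$t(z,y')=f(z)-f(x,y'),\qquad s(x,y')=\tfrac12\|g(x,y')_+\|^2,\qquad r(y')=1+\|y'\|^2 .$$

The set $C_l=\{y':t(\bar z,y')\ge1/(2l),\ r(y')\le2R_l\}$ is compact. It is disjoint from $Y(\bar x)$ because $\bar y\in S(\bar x)$. Hence there is $\varepsilon_l\in(0,2^{-l}]$ with $\varepsilon_l\le2^{-l-2}s(\bar x,y')$ for all $y'\in C_l$. Let

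$$\varphi(a)=\frac{a_+^2}{1+a_+^2},\qquad \rho(t,r)=\sum_{l\ge1}\varepsilon_l\,\varphi(t-1/l)\,\varphi(R_l-r).$$

Since $\varphi$ and $\varphi'$ are bounded, $\rho$ is continuously differentiable. We have $\rho\ge0$, and the partial derivatives satisfy $\rho_t\ge0\ge\rho_r$. Moreover, $\rho>0$ exactly when $t>0$ and $r<\sup_lR_l$, and in that case $\rho_t>0$. For $\kappa\in[1/2,2]$ put

$$\sigma(z,\kappa,y')=\kappa\,\rho\big(\kappa\,t(z,y'),\,r(y')/\kappa\big)-s(x,y'),\qquad \Psi(z,\kappa)=\sup_{y'\in\mathbb R^m}\sigma(z,\kappa,y')_+ .$$

Thus $\rho$ weighs the gain offered by $y'$ against its infeasibility, in the spirit of non-Lipschitz exact penalties (Warga [20]).

**Lemma 2.1.**

(i) *As $\|y'\|\to\infty$, $\sigma+s\to0$ uniformly in $(z,\kappa)$. In the bounded version, $\sigma+s=0$ for $y'$ outside a fixed ball. The function $\Psi$ is continuous.*

(ii) *For all $\kappa$ and $y'$, $\sigma(\bar z,\kappa,y')\le-s(\bar x,y')/2$. In particular, $\Psi(\bar z,\kappa)=0$.*

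(iii) *If $x$ is near $\bar x$, $y\in Y(x)$ and $\Psi(z,\kappa)=0$, then $y\in S(x)$.*

*Proof.* (i) We have $0\le\sigma+s\le2\sum_{l:\,R_l>r(y')/2}\varepsilon_l$, which gives the first two claims. It follows that $\Psi$ is the uniform limit of the maxima of $\sigma_+$ over increasing closed balls, and these maxima are continuous.

(ii) If the $l$th term of the series is nonzero at $(\bar z,\kappa,y')$, then $y'\in C_l$. That term is therefore at most $2^{-l-2}s(\bar x,y')$. Sum over $l$ and use $\kappa\le2$.

(iii) Otherwise some $y'\in Y(x)$ has $t(z,y')>0$. In the bounded version we may take $\|y'\|\le R$, so that $r(y')/\kappa<R_l$. In both versions $s=0<\rho$ at this point, and hence $\Psi(z,\kappa)>0$. □

Consequently, if $\bar z$ is a local solution of BLPP, then $(\bar z,1)$ is a local solution of

$$(\mathrm{SP})_\Psi\qquad\min_{z,\kappa}\ F(z)\quad\text{s.t.}\quad\Psi(z,\kappa)\le0,\quad g(z)\le0,\quad G(z)\le0,\quad\kappa\in[1/2,2].$$

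The function $\rho$ is not explicit, so it must disappear from the optimality conditions. This is the purpose of $\kappa$: one derivative in $\kappa$ dominates all the lower-level errors. The device is related to Struwe's monotonicity trick [17].

**Lemma 2.2.** *Suppose that $\sigma>0$ and $\nabla_{y'}\sigma=0$ at $(z,\kappa,y')$. Put $\alpha=\kappa^2\rho_t(\kappa t,r/\kappa)$ and $\gamma=g(x,y')_+$. Then $\alpha>0$, $t(z,y')>0$, $\nabla_z\sigma=w(z,y',\alpha,\gamma)$, and*

$$(1+\|y'\|)\,\|\nabla_y\mathscr L(x,y',\alpha,\gamma)\|+\alpha\,t(z,y')+\sum_i\gamma_i|g_i(x,y')|\le8\,\partial_\kappa\sigma.\tag{2}$$

*Proof.* From $\sigma>0$ we get $\rho>0$, so $t>0$ and $\alpha>0$. Differentiation gives the formula for $\nabla_z\sigma$, together with

$$0=\nabla_{y'}\sigma=-\nabla_y\mathscr L+2\rho_r\,y',\qquad \partial_\kappa\sigma=\frac r\kappa|\rho_r|+\kappa t\rho_t+\rho .$$

The first term on the left of (2) is therefore at most $4r|\rho_r|\le8(r/\kappa)|\rho_r|$. The second is at most $2\kappa t\rho_t$. The third equals $2s$, and $2s<2\kappa\rho\le4\rho$. □

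## 3. KKT conditions without constraint qualifications.

A *multiplier system* consists of a point $z=(x,y)$, vectors $\eta\in\mathbb R^p_+$ and $\beta\in\mathbb R^q_+$, and finitely many *comparison points* $y^j\in\mathbb R^m$ with multipliers $(\alpha^j,\gamma^j)\in\mathbb R_+^{1+p}$.

**Definition 3.1.** The *asymptotic KKT condition* holds at $\bar z\in\mathcal F$ if there is a sequence of multiplier systems, with a fixed number of comparison points, along which, for all $i,j,k$,

$$\nabla F(\bar z)+\sum_i\eta_i\nabla g_i(z)+\sum_k\beta_k\nabla G_k(z)+\sum_jw(z,y^j,\alpha^j,\gamma^j)\to0,\tag{3}$$

$$(1+\|y^j\|)\,\nabla_y\mathscr L(x,y^j,\alpha^j,\gamma^j)\to0,\tag{4}$$

$$\eta_ig_i(z)\to0,\quad\beta_kG_k(z)\to0,\quad\gamma_i^jg_i(x,y^j)\to0,\quad\alpha^j\big(f(z)-f(x,y^j)\big)\to0,\tag{5}$$

$$z\to\bar z,\qquad\limsup g_i(x,y^j)\le0,\qquad\limsup f(x,y^j)\le f(\bar z).\tag{6}$$

By (6), every cluster point of the comparison points lies in $S(\bar x)$. The product form of (5) is taken from [1]. The weight in (4) is the one used for asymptotic critical values by Kurdyka et al. [12].

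**Definition 3.2.** The *KKT condition of order $N$* holds at $\bar z\in\mathcal F$ if (3)–(6) hold as $\tau\downarrow0$ along a family of multiplier systems, defined for small $\tau>0$, of the following form. The points $z,y^j$ are polynomials in $\tau$, the multipliers are polynomials in $1/\tau$, and all degrees are at most $N$.

For $f,g,G$ of class $C^{N+1}$ this is a finite condition. It says that $z(0)=\bar z$ and $y^j(0)\in S(\bar x)$, and that the coefficients of $\tau^{-N},\dots,\tau^0$ vanish in (3), in (5), and in $\nabla_y\mathscr L(x,y^j,\alpha^j,\gamma^j)$. These coefficients involve only derivatives of order at most $N+1$ at $\bar z$ and at the points $(\bar x,y^j(0))$.

**Remark 3.1.** The condition of order zero is (1) without the closure. Inclusion (1) itself is the special case of Definition 3.1 in which $z=\bar z$, $y^j\in S(\bar x)$, and the expressions in (4) and (5) vanish. The CQs of [21] thus guarantee that the sequence can be chosen in this special way.

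We use the following form of the fact that a solvable linear program in standard form has a basic optimal solution.

**Lemma 3.1.** *Let finitely many vectors $w_a$ lie in a space of dimension $d$, and let $\lambda_a,e_a\ge0$. Then there are $\lambda_a'\ge0$, at most $d$ of them nonzero, with $\sum\lambda'_aw_a=\sum\lambda_aw_a$ and $\sum\lambda_a'e_a\le\sum\lambda_ae_a$.*

The vectors $w(z,y^j,\alpha^j,\gamma^j)$ lie in $(\mathbb R^n\times\{0\})+\mathbb R\nabla f(z)$. Apply the lemma to them, with $e_j$ the sum of the norms of the expressions in (4) and (5) that involve $y^j$. It follows that, by discarding points and rescaling multipliers, one can always reduce the number of comparison points in Definition 3.1 to $n+1$.

**Theorem 3.1.** *Let $F,G,f,g$ be continuously differentiable. Then every local solution $\bar z$ of BLPP satisfies the asymptotic KKT condition with $n+1$ comparison points. The sequence can be chosen so that the products in (5) are nonnegative and every nonzero pair $(\alpha^j,\gamma^j)$ has $\alpha^j>0$. Under (B), the comparison points can also be chosen bounded.*

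*Proof.* Use the bounded version of $\Psi$ if (B) holds, and the general version otherwise. Let $U$ be a closed ball about $\bar z$ on which Lemma 2.1(iii) applies and such that $\bar z$ minimizes $F$ on $\mathcal F\cap U$. For $c=1,2,\dots$, let $(z_c,\kappa_c)$ minimize the continuous function

$$F(z)+\|z-\bar z\|^2+(\kappa-1)^2+\frac c2\Big[\|g(z)_+\|^2+\|G(z)_+\|^2+\big(\Psi(z,\kappa)-1/c\big)_+^2\Big]$$

over $U\times[1/2,2]$. The minimum is at most $F(\bar z)$. Every cluster point $(z,\kappa)$ is therefore feasible for $(\mathrm{SP})_\Psi$ and satisfies

$$F(z)+\|z-\bar z\|^2+(\kappa-1)^2\le F(\bar z).$$

Since $z\in\mathcal F$ by Lemma 2.1(iii), we conclude that $(z_c,\kappa_c)\to(\bar z,1)$. In particular, the minimizers are interior points for large $c$.

By Lemma 2.1(i), $(\Psi-1/c)_+^2$ is the maximum of $(\sigma-1/c)_+^2$ over $y'$ in a compact ball that depends only on $c$. Recall Danskin's theorem (see Clarke [6, Theorem 2.1]). It implies that, at an unconstrained local minimizer of the maximum of a $C^1$ function over a compact parameter set, zero is a convex combination of the gradients at maximizing parameters.

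If $\Psi(z_c,\kappa_c)\le1/c$, all gradients of $(\sigma-1/c)_+^2$ vanish at $(z_c,\kappa_c)$. Otherwise the maximizing parameters are global maximizers of $\sigma(z_c,\kappa_c,\cdot)$ on $\mathbb R^m$, with positive value. In either case we obtain at most $n+m+2$ points $y^j$, possibly none, that satisfy the hypotheses of Lemma 2.2, and numbers $\lambda_j\ge0$ such that

$$0=\nabla F(z_c)+2(z_c-\bar z)+\sum_i\eta_i\nabla g_i(z_c)+\sum_k\beta_k\nabla G_k(z_c)+\sum_j\lambda_j\nabla_z\sigma(z_c,\kappa_c,y^j),$$

$$0=2(\kappa_c-1)+\sum_j\lambda_j\,\partial_\kappa\sigma(z_c,\kappa_c,y^j).$$

Here $\eta=c\,g(z_c)_+$ and $\beta=c\,G(z_c)_+$. Let $(\alpha^j,\gamma^j)$ be $\lambda_j$ times the pair given by Lemma 2.2.

The first equation yields (3). The second equation and (2) bound the expressions in (4), and the last two products in (5), by $16|\kappa_c-1|$, which tends to zero. The other products in (5) are nonnegative, and their sum is

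$$c\|g(z_c)_+\|^2+c\|G(z_c)_+\|^2\le2\big(F(\bar z)-F(z_c)\big)\to0.$$

For (6), Lemma 2.2 gives $f(x_c,y^j)<f(z_c)$. Suppose that $s(x_c,y^j)\ge\theta>0$ along a subsequence. Then $\sigma+s>\theta$, so these points are bounded by Lemma 2.1(i). A cluster point $y'$ satisfies $\sigma(\bar z,1,y')\ge0$ and $s(\bar x,y')\ge\theta$, contrary to Lemma 2.1(ii). Hence $s(x_c,y^j)\to0$, and (6) holds.

In the bounded version, $\sigma>0$ confines the $y^j$ to a fixed ball. Finally, add copies of $\bar y$ with zero multipliers to make the number of points constant, and reduce this number to $n+1$ by Lemma 3.1. The sign properties are preserved. □

**Remark 3.2.** The conditions involve $F$ only through $\nabla F(\bar z)$. Call $\bar z$ *B-stationary* if $\nabla F(\bar z)^\top v\ge0$ for all $v\in T(\bar z,\mathcal F)$. By Rockafellar and Wets [15, Theorem 6.11], such a point minimizes over $\mathcal F$ some $C^1$ function with the same gradient at $\bar z$. Theorem 3.1 and the next theorem therefore hold at B-stationary points as well.

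We shall need two facts about globally subanalytic sets (van den Dries [18], van den Dries and Miller [19]). First, a family of nonempty sets defined by a first-order formula in polynomials and restrictions of analytic functions to compact balls has a globally subanalytic selection. Second, a globally subanalytic function of small $\delta>0$ is, for some integer $e\ge1$, a convergent Laurent series in $\delta^{1/e}$ with finitely many negative powers.

**Theorem 3.2.** *Let $\bar z$ be a local solution of BLPP at which (B) holds, and let $f,g,G$ be real analytic. Then for some $N$ the KKT condition of order $N$ holds at $\bar z$, with $n+1$ comparison points.*

*Proof.* Put $\zeta=(z,y^1,\dots,y^{n+1})\in\mathbb R^M$, where $M=nm+n+2m$. Let $h_a(\zeta)$ run through the functions

$$g_i(z),\qquad G_k(z),\qquad f(z)-f(x,y^j),\qquad-g_i(x,y^j),$$

and let $\mu_a$ run through the corresponding multipliers $\eta_i,\beta_k,\alpha^j,\gamma_i^j$. Set $\bar v=(\nabla F(\bar z),0)\in\mathbb R^M$. For bounded $\zeta$, conditions (3)–(5) are equivalent to

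$$\bar v+\sum_a\mu_a\nabla h_a(\zeta)\to0,\qquad\mu_ah_a(\zeta)\to0\quad\text{for all }a.\tag{7}$$

Take a sequence from Theorem 3.1 with bounded comparison points. Apply Lemma 3.1 with $w_a=\nabla h_a(\zeta)$ and $e_a=|h_a(\zeta)|$. After passing to a subsequence, $\mu$ is supported on a fixed set $A$ with $|A|\le M$, and $\zeta\to\bar\zeta\in\{\bar z\}\times S(\bar x)^{n+1}$. Consequently the function

$$Q(X)=\Big\|\bar v+\sum_{a\in A}\mu_a\nabla h_a(\zeta)\Big\|^2+\sum_{a\in A}\mu_a^2h_a(\zeta)^2+\|\zeta-\bar\zeta\|^2,\qquad X=(\zeta,\mu),$$

has infimum zero on $\mathbb R^M\times\mathbb R^A_+$. Fix any point $X_0$, and for $\delta>0$ consider

$$\min\{Q(X)+\delta\|X-X_0\|^2:\ X\in\mathbb R^M\times\mathbb R_+^A\}.\tag{8}$$

The minimum is attained, and it tends to zero with $\delta$. For small $\delta$ all minimizers therefore satisfy $\|\zeta-\bar\zeta\|<1$. On the set $\|\zeta-\bar\zeta\|\le1$ the function $Q$ is globally subanalytic, since it is polynomial in $\mu$. Hence there are an integer $e\ge1$ and a convergent Laurent series $X(\tau)=(\zeta(\tau),\mu(\tau))$ that solves (8) with $\delta=\tau^e$ for all small $\tau>0$.

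Since $Q(X(\tau))\to0$, condition (7) holds and $\zeta(\tau)$ is a power series with $\zeta(0)=\bar\zeta$. Let $N\ge0$ be the order of the pole of $\mu$. For later use, note that $\tau^e\|X(\tau)-X_0\|^2\to0$ implies $N\le e$.

Delete the positive powers of $\tau$ from $\mu$, and the powers above $N$ from $\zeta$. This changes the expressions in (7) by $O(\tau)$. Each truncated multiplier is either zero or retains its leading term, so it is nonnegative for small $\tau>0$. The truncated family satisfies Definition 3.2. □

Analyticity cannot be weakened to $C^\infty$ smoothness. For $n=m=1$, $F=x$, $f=y^2$ and $G=e^{-1/x^2}$ with $G(0)=0$, condition (3) requires $1+\beta G'(x)\to0$, which is impossible at any finite order. The next two examples concern the other features of the theorems.

**Example 3.1 (the number $n+1$ is optimal).** Let $m=1$, with lower-level constraints $-1\le y\le n+1$, and

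$$f=\prod_{k=0}^n(y-k)^2+\sum_{i=1}^nx_i\pi_i(y),\qquad F=y+\sum_{i=1}^nx_i.$$

Here the $\pi_i$ are polynomials with $\pi_i(k)=\delta_{ik}$ and $\pi_i'(k)=0$ for $k=0,\dots,n$. Near the origin $\mathcal F=\mathbb R^n_+\times\{0\}$, so the origin is a local solution. Inclusion (1) fails there because $\nabla_yF\ne0$.

Take any sequence satisfying (3)–(6). We may assume that $y^j\to k_j\in\{0,\dots,n\}$. The constraint multipliers tend to zero, and (4) gives $\alpha^j(y^j-k_j)\to0$. With $\alpha=\sum_j\alpha^j$, the $y$-component of (3) shows that $\alpha\to\infty$ while $\alpha y$ stays bounded. Hence $\alpha\pi_i(y)\to0$, and the $x_i$-component gives $\sum_{j:\,k_j=i}\alpha^j\to1$ for $i\ge1$. Since $\alpha\to\infty$, all the values $0,\dots,n$ occur among the $k_j$.

The condition of order one holds: take $x=0$, $y=-\tau/f_{yy}(0,0)$, $y^j=j$ for $0\le j\le n$, $\alpha^0=1/\tau$, and $\alpha^j=1$ for $j\ge1$.

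**Example 3.2 (order zero can fail under Ye's hypotheses).** Let $f=x_1y+x_2y^2$, $g=y^2-1$ and $F=x_1+2x_2y$. Near the origin $\mathcal F=\{x_1=-2x_2y,\ x_2\ge0\}$, and $F$ vanishes on this set. We have

$$W(0)=\{-(y',y'^2,0):|y'|\le1\}.$$

Its polar is $\{0\}\times\mathbb R_+\times\mathbb R=T(0,\mathcal F)$, so the extended Abadie CQ holds. However, $-\nabla F(0)\notin\operatorname{cone}W(0)$, so the closure in (1) cannot simply be deleted. The condition of order one holds with $z=0$, $y^1=\tau$ and $\alpha^1=1/\tau$.

We next compare Theorem 3.1 with the classical approach. Suppose that $f,g$ are $C^2$, and that $(\mathrm P_{\bar x})$ satisfies at $\bar y$ the linear independence CQ, strict complementarity, and the second-order sufficient condition. We then call $\bar y$ *regular*. The implicit function theorem gives a $C^1$ branch $(y(x),\gamma(x))$ of KKT pairs through $(\bar y,\bar\gamma)$.

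Let $H=\nabla^2_{zy}\mathscr L(\bar z,1,\bar\gamma)\in\mathbb R^{(n+m)\times m}$, and let $W'$ be the part of $W(\bar z)$ generated by the points $y'\ne\bar y$. No regularity is required at those points. Our condition then reduces to a stationarity system of the kind given by the combined approach [23].

**Proposition 3.1.** *Let the asymptotic KKT condition hold at $\bar z$ with bounded comparison points, and let $\bar y$ be regular. Suppose that some $v$ tangent to the graph of $y(\cdot)$ at $\bar z$ satisfies $w^\top v<0$ for all $w\in W'\cup\{\nabla G_k(\bar z)\}_{k\in K(\bar z)}$. Then there are $b\in\mathbb R^m$ and real numbers $\nu_i$ such that $\nabla_yg_i(\bar z)^\top b=0$ for $i\in I(\bar z)$ and*

$$0\in\nabla F(\bar z)+Hb+\sum_{i\in I(\bar z)}\nu_i\nabla g_i(\bar z)+\operatorname{cone}\big[W'\cup\{\nabla G_k(\bar z)\}_{k\in K(\bar z)}\big].\tag{9}$$

*In particular, the KKT condition of order one holds. If $|I(\bar z)|=m$, then (1) holds without the closure.*

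*Proof.* We may assume that each $y^j$ converges. Call $j$ *near* if the limit is $\bar y$, and *far* otherwise. Multipliers of constraints that are inactive in the limit tend to zero by (5), and we delete them.

Put $\phi(x)=f(x,y(x))$. For $(x,u)\to\bar z$ and $(\alpha,\gamma)\ge0$ with $\gamma$ supported on $I(\bar z)$, set $b=\alpha(u-y(x))$ and $\nu=\gamma-\alpha\gamma(x)$. Expansion about $(x,y(x))$ gives

$$\nabla_z\mathscr L(x,u,\alpha,\gamma)=\alpha(\nabla\phi(x),0)+Hb+\sum_i\nu_i\nabla g_i(\bar z)+o(\|b\|+\|\nu\|),$$

$$\gamma_ig_i(x,u)=\bar\gamma_i\nabla_yg_i(\bar z)^\top b+o(\|b\|+\|\nu\|),\qquad i\in I(\bar z).$$

The lower-level KKT matrix is nonsingular, so $\|b\|+\|\nu\|=O\big(\|\nabla_y\mathscr L\|+\sum_i|\gamma_ig_i|\big)$. For near $j$, conditions (4) and (5) therefore give $\nabla_x\mathscr L(x,y^j,\alpha^j,\gamma^j)=\alpha^j\nabla\phi(x)+o(1)$.

Now take $u=y$, $\alpha=\sum_{\rm near}\alpha^j$ and $\gamma=\eta$. Let $\theta=1+\|\beta\|+\sum_{\rm far}\|(\alpha^j,\gamma^j)\|$. The $y$-component of (3) and condition (5) give $(b,\nu)=O(\theta)$ and $\nabla_yg_i(\bar z)^\top b=o(\theta)$ for $i\in I(\bar z)$. The terms containing $\nabla\phi$ cancel in (3), which leaves

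$$\nabla F(\bar z)+Hb+\sum_i\nu_i\nabla g_i(\bar z)+\sum_k\beta_k\nabla G_k(z)+\sum_{\rm far}w(z,y^j,\alpha^j,\gamma^j)=o(\theta).$$

Divide by $\theta$ and pass to the limit along a subsequence. By (4) and (5), each far pair tends to a nonnegative multiple of a Fritz John multiplier. Differentiating the lower-level KKT system shows that $\nabla g_i(\bar z)^\top v=0$ for active $i$, and that $H^\top v$ lies in the span of the active $\nabla_yg_i(\bar z)$. Thus $v$ is orthogonal to the limits of the second and third terms. If $\theta\to\infty$, the remaining terms have a negative inner product with $v$, a contradiction. So $\theta$ is bounded, and (9) follows.

For order one, keep the points and multipliers occurring in (9). Take $z=(\bar x,\bar y+\tau b)$ and $\eta=\nu+\bar\gamma/\tau$, and add the comparison point $\bar y$ with multipliers $(1,\bar\gamma)/\tau$. If $|I(\bar z)|=m$, then $b=0$, and any fixed small $\tau$ gives order zero. □

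## 4. BLPP where $f$, $g$ and $G$ are polynomials.

Consider all problems in which $f,g,G$ are polynomials of degree at most $D$, with any number of constraints. Let $N^*(n,m,D)$ be the least $N$ such that the KKT condition of order $N$ holds at every local solution of such a problem at which (B) is satisfied.

For single-level polynomial problems, Basu and Mohammad-Nezhad [5] bounded the ramification index of critical paths. Our upper bound also comes from a ramification index.

**Theorem 4.1.** *Let $D\ge2$.*

(i) *$N^*(n,m,D)\le(16D)^{nm+n+2m}$, and $n+1$ comparison points suffice at this order.*

(ii) *If $m\ge4$, then $N^*(n,m,D)\ge D^{n(m-3)}-1$, whatever the number of comparison points.*

*Hence $\log N^*(n,m,D)\sim nm\log D$ as $n$, $m$ and $D$ all tend to infinity.*

*Proof.* (i) We continue the proof of Theorem 3.2. Now $Q$ is a polynomial of degree at most $2D$ in $\zeta$ and at most $2$ in $\mu$. For $A'\subseteq A$, let $Q'$ be its restriction to the subspace on which $\mu_a=0$ for $a\notin A'$. Let $X'$ denote the projection of $X$ to this subspace.

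By Sard's theorem we may choose $X_0$ so that, for every $A'$ and every rational $\delta>0$, the point $X_0'$ is a regular value of $X'\mapsto X'+\nabla Q'(X')/(2\delta)$. Take $e$ minimal for the selected path of minimizers, and let $A'=\{a:\mu_a(\tau)\not\equiv0\}$. These multipliers are positive for small $\tau>0$, so $X'(\tau)$ solves

$$\nabla Q'(X')+2\tau^e(X'-X'_0)=0.\tag{10}$$

Along $X'(\tau)$, the Jacobian determinant of (10) is a Laurent series that is nonzero for small $\tau>0$ with $\tau^e$ rational. By analytic continuation, $X'(\tau)$ is a nonsingular solution of (10) for all small complex $\tau\ne0$. The same is then true of $X'(\vartheta\tau)$ whenever $\vartheta^e=1$.

These $e$ series are distinct. Otherwise $X'$ would be a series in $\tau^d$ for some divisor $d>1$ of $e$, contrary to minimality. Thus (10) has at least $e$ isolated complex solutions for small $\tau\ne0$.

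The multihomogeneous Bézout theorem (Sommese and Wampler [16, Chapter 8]) states that $M+k$ equations on $\mathbb C^M\times\mathbb C^k$, of degrees at most $d_1$ and $d_2$ in the two groups of variables, have at most $\binom{M+k}{M}d_1^Md_2^k$ isolated solutions. With $k=|A'|\le M$ we obtain

$$N\le e\le4^M(2D)^M2^M=(16D)^M.$$

(ii) Put $\ell=m-3$ and $y=(\xi,v,u_0,\dots,u_\ell)$. Set $x_{n+1}=0$, $(a_0,b_0)=(0,0)$, and $(a_i,b_i)=(x_i,x_{i+1})$ for $1\le i\le n$. The leader minimizes $F=-x_1$, and $q=0$. The follower minimizes $f=v-u_\ell$ subject to

$$\begin{aligned}
&0\le\xi\le n,\qquad(\xi-i+1)(i-\xi)\le0&&(1\le i\le n),\\
&\pm(u_0-a_i)\le(\xi-i)^2,\qquad\pm(v-b_i)\le(\xi-i)^2&&(0\le i\le n),\\
&\pm(u_l-u_{l-1}^D)\le0&&(1\le l\le\ell).
\end{aligned}$$

For small $x$, the set $Y(x)$ has exactly one point for each $\xi=i\in\{0,\dots,n\}$, with objective value $b_i-a_i^{D^\ell}$. In particular, (B) holds. Near the origin, feasibility for BLPP means that $y=0$ and $x_{i+1}\ge x_i^{D^\ell}$ for $1\le i\le n$. Since $x_{n+1}=0$, this forces $x_1\le0$. So the origin is a local solution.

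Consider any family satisfying Definition 3.2 at the origin. All quantities are Laurent polynomials in $\tau$, and we write $P\approx P'$ if $P-P'\to0$. A comparison point has *type $i$* if it tends to $(i,0,\dots,0)$. Multipliers of constraints that are inactive in the limit vanish.

*Step 1: one comparison point.* Fix a point of type $i$ and omit its index. Let $\nu_0$, $\omega$ and $\nu_l$ be the differences (plus minus minus) of the multipliers of the pairs involving $u_0-a_i$, $v-b_i$ and $u_l-u_{l-1}^D$. Let $\chi$ be the sum of the four multipliers of the first two pairs.

The active constraints that involve only $\xi$ have simple zeros at $i$. Multiplying the $\xi$-component of (4) by $\xi-i$ and using (5), we therefore get $\chi(\xi-i)^2\to0$. Now (5) gives

$$\nu_0u_0\approx\nu_0a_i,\qquad \omega v\approx\omega b_i,\qquad \nu_lu_l\approx\nu_lu_{l-1}^D\quad(1\le l\le\ell).$$

The other components of (4) give

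$$\omega\approx-\alpha,\qquad\nu_\ell\approx\alpha,\qquad\nu_{l-1}\approx D\nu_lu_{l-1}^{D-1}\quad(1\le l\le\ell).\tag{11}$$

Multiplying the last relation by $u_{l-1}$ and combining, we find

$$\nu_0a_i\approx D^l\nu_lu_l\approx D^\ell\alpha u_\ell\quad(0\le l\le\ell),\qquad\alpha v\approx\alpha b_i.\tag{12}$$

*Step 2: coupling the points.* Since $\nabla_yF=0$, Step 1 also applies to $y$ itself, which has type $0$, with the multipliers $(\sum_j\alpha^j,\eta)$. Thus $(\sum_j\alpha^j)f(z)\to0$, and then $\alpha^jf(x,y^j)\to0$ for every $j$ by (5). For a point of type $i\ge1$, relation (12) now yields

$$\nu_0^jx_i\approx D^\ell\alpha^jx_{i+1}.\tag{13}$$

Let $\Lambda_0=1$, and for $i\ge1$ let $\Lambda_i$ be the sum of the $\alpha^j$ over the points of type $i$. The $x_i$-component of (3) reads

$$\sum_{j\text{ of type }i}\nu_0^j\approx\Lambda_{i-1}.\tag{14}$$

Summing (13) gives $\Lambda_{i-1}x_i\approx D^\ell\Lambda_ix_{i+1}$. Since $\Lambda_0x_1\to0$, all these products tend to zero. The $\alpha^j$ are nonnegative, so both sides of (13) tend to zero. By (12), $\nu_lu_l\to0$ for every $l$ and every point of type $i\ge1$.

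*Step 3: pole orders.* Let $\operatorname{pol}P$ be minus the lowest exponent of $\tau$ in $P$. Suppose that $\operatorname{pol}\Lambda_{i-1}\ge0$. By (14), some point of type $i$ has $\operatorname{pol}\nu_0\ge\operatorname{pol}\Lambda_{i-1}$.

At this point, if $\operatorname{pol}\nu_{l-1}\ge0$, then Step 2 shows that $u_{l-1}$ vanishes to order at least $1+\operatorname{pol}\nu_{l-1}$. By (11),

$$1+\operatorname{pol}\nu_l\ge D\,(1+\operatorname{pol}\nu_{l-1}).$$

Since $\nu_\ell\approx\alpha$ and $0\le\alpha\le\Lambda_i$, it follows that $1+\operatorname{pol}\Lambda_i\ge D^\ell(1+\operatorname{pol}\Lambda_{i-1})$. Starting from $\operatorname{pol}\Lambda_0=0$, we conclude that $N+1\ge1+\operatorname{pol}\Lambda_n\ge D^{n\ell}$. □

We finish with a partial converse of Theorem 3.1, which needs no regularity of the lower level. It belongs with the semialgebraic Sard and small-subdifferential theorems of Kurdyka et al. [12] and Drusvyatskiy and Lewis [8]. The proof uses semialgebraic selection, cell decomposition and stratification (see [19]).

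**Proposition 4.1.** *Let $f,g,G$ be polynomials. There is a relatively open dense subset of $\mathcal F$, independent of $F$, on which the asymptotic KKT condition is equivalent to B-stationarity.*

*Proof.* First let $b(\lambda,\epsilon)$ be a semialgebraic function on $(0,1)^2$. We claim that, for all but finitely many $\lambda$, it is $C^1$ near $(\lambda,\epsilon)$ for small $\epsilon$, and

$$\partial_\lambda b=O(|b|)\quad\text{as }\epsilon\downarrow0.\tag{15}$$

Take a cell decomposition on whose open cells $b$ is $C^1$ and both $b$ and $\partial_\lambda b$ have constant sign. The exceptional set of $\lambda$ is semialgebraic. If it is infinite, it contains a nondegenerate compact interval $J$ such that some rectangle $J\times(0,\epsilon_0)$ lies in one cell. There $b\ne0$, and by semialgebraic monotonicity $|\partial_\lambda b/b|\to\infty$ for each $\lambda\in J$.

By Fatou's lemma, $\log|b(\lambda_2,\epsilon)/b(\lambda_1,\epsilon)|$ is then unbounded as $\epsilon\downarrow0$, for any $\lambda_1<\lambda_2$ in $J$. But the leading Puiseux exponent of $b(\lambda,\cdot)$ is rational, so two values of $\lambda$ share it. This contradiction proves the claim.

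Let $\mathcal K(z)$ be the set of values of $-\nabla F(z)$ for which the asymptotic KKT condition holds at $z$. Its graph is semialgebraic, because $n+1$ comparison points suffice. Let $(\bar z(\lambda),v(\lambda))$ be a semialgebraic curve in this graph. Select semialgebraically multiplier systems $(\zeta,\mu)(\lambda,\epsilon)$ that satisfy (3)–(6) to accuracy $\epsilon$. In the notation of (7), the chain rule gives

$$\sum_a\mu_a\,\partial_\lambda[h_a(\zeta)]=\big(v(\lambda)+o(1)\big)^\top\partial_\lambda z-\sum_j\nabla_y\mathscr L(x,y^j,\alpha^j,\gamma^j)^\top\partial_\lambda y^j.$$

Apply (15) to each $h_a(\zeta)$ and to the coordinates of $y^j$ and $z-\bar z(\lambda)$. The left side tends to zero by (5), the last sum tends to zero by (4), and $\partial_\lambda z\to\bar z'(\lambda)$. Hence

$$v(\lambda)^\top\bar z'(\lambda)=0\quad\text{for all but finitely many }\lambda.\tag{16}$$

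By stratification, $\mathcal F$ has a relatively open dense semialgebraic subset $\mathcal F_1$ near each point of which it is a $C^1$ manifold. Let $E$ be the semialgebraic set of those $z\in\mathcal F_1$ at which some $v\in\mathcal K(z)$ is not normal to $\mathcal F$.

Suppose that $E$ is somewhere dense in $\mathcal F$. Then it contains a relatively open set, and on a smaller one such vectors $v(z)$ can be chosen continuously and semialgebraically. A short semialgebraic $C^1$ curve in that set, with initial velocity not orthogonal to $v$, contradicts (16).

So $\mathcal F_1\setminus\operatorname{cl}E$ is open and dense in $\mathcal F$, and on it the asymptotic KKT condition implies B-stationarity. The reverse implication is Remark 3.2. □

At the remaining points the asymptotic condition is still necessary, but it need not imply B-stationarity. In particular, we do not claim that it is as sharp as M- or S-stationarity at kinks where a CQ makes those conditions available.
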